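\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Open Problem}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\newcommand{\dimB}{\dim_{\mathcal{B}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{center}
{\Large\bf Self-similar supports of quasi-copulas:\\[2pt] dimension, variation and margins}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

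\noindent
For every $s\in\,]1,n[$ there is a proper $n$-quasi-copula with a self-similar support of dimension $s$, and it has been asked, for $n=2$, whether such a quasi-copula can induce a signed measure. We show that the pairs (Hausdorff dimension of the support, total variation) of the $n$-quasi-copulas with self-similar support form exactly the set $\{(1,1)\}\cup(\,]1,n]\times[1,\infty])$. For each $s\in\,]1,n]$, the proper examples which induce a signed measure, and those which do not, are both dense in the set of all $n$-quasi-copulas. For $1\le k<n$ and $s\in\,]k,n]$, existence and density still hold among the quasi-copulas whose $k$-dimensional margins are those of a given copula with a smooth positive density.
\bigskip

\section{Introduction}

A rule that merges several numerical inputs into one output is usually expected to be monotone and to react moderately to errors in the data. Quasi-copulas are the conjunctive rules that meet the second demand with Lipschitz constant one. They first appeared in \cite{Alsina93}, and their description by monotonicity and the Lipschitz condition comes from \cite{Cuculescu2001,Genest99}; see \cite{Arias2020} for a survey.

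The best known quasi-copulas are the copulas, which by Sklar's theorem \cite{Sklar59} describe the dependence within a random vector. A copula induces a probability measure on the unit cube. A \emph{proper} quasi-copula, that is, one which is not a copula, gives negative mass to some box, and it may fail to induce even a signed measure \cite{FerRodUb2011,Nelsen2010}. This failure is typical in the sense of Baire category \cite{Durante2016}. The bivariate quasi-copulas that do induce a signed measure are characterized in \cite{Stopar2024}.

Fredricks, Nelsen and Rodr\'iguez-Lallena \cite{Fredricks2005} used transformation matrices to obtain bivariate copulas with a self-similar support of any dimension in $]1,2[$, and the multivariate case was treated in \cite{Trutschnig2012}. Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{Source} defined the support of a quasi-copula and constructed, for each $s\in\,]1,n]$, a proper $n$-quasi-copula with a self-similar support of dimension $s$. These quasi-copulas do not induce signed measures. Whether a signed measure can be had as well is posed in \cite{Source} as an open problem (for $n=2$), and self-similar supports of dimension $1$ are not treated there.

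Less is known when margins of higher order are fixed. The Sierpi\'nski tetrahedron supports a measure with uniform bivariate margins \cite{Dietrich2026,Gladkov2019}. Recently Dietrich, Fern\'andez S\'anchez and Trutschnig \cite{Dietrich2026} proved that the dimensions of the supports of the $n$-copulas with uniform $(n-1)$-dimensional margins form a dense subset of $[n-1,n]$, and that the copulas with fractal support are dense in this class.

In this paper we determine which dimensions occur, and how abundant the examples are. The total variation of a quasi-copula equals $1$ for copulas, lies in $]1,\infty[$ for proper quasi-copulas that induce a signed measure, and is infinite otherwise. We prove the following.

\begin{itemize}
\item Let $1\le k<n$ and $s\in\,]k,n]$, and prescribe the $k$-dimensional margins to be those of a copula with a smooth positive density (for $k=1$ this is no restriction). Then one self-similar set of dimension $s$ is the support of quasi-copulas with these margins and with every total variation in $[1,\infty]$. The set can be chosen so that the quasi-copulas with this support and these margins approximate, to a given accuracy, all quasi-copulas with these margins (Theorem~\ref{main}). The case $k=1$ solves the problem of \cite{Source} for all $n$. The case $k=n-1$ gives, already for copulas, every dimension instead of the dense set of \cite{Dietrich2026}.
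\item A quasi-copula whose support has finite length induces a signed measure (Theorem~\ref{length}). A quasi-copula whose support is self-similar of dimension $1$ is a copula, whatever the similarities and their overlaps (Theorem~\ref{dimone}). For $k\ge2$ and margins as above, we prove the analogous statement in dimension $k$ when the similarities preserve the coordinate directions (Theorem~\ref{dimk}).
\end{itemize}

Unlike the examples recalled above, ours are not obtained as fixed points of matrix transformations: only the support is required to be self-similar. We place in it a measure that is able to correct any small smooth error in the margins, and this leaves us free to put mass on the rest of the set.

Section~\ref{prelim} fixes the notation, and Section~\ref{tools} contains the two auxiliary constructions. The existence theorem is proved in Section~\ref{exist}. In Section~\ref{critical} we study the smallest possible dimension and deduce the exact ranges. Conclusions are drawn in Section~\ref{conclus}.

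\section{Preliminaries}\label{prelim}

Throughout, $n$ and $k$ are integers with $1\le k<n$, $\I=[0,1]$, and $\lambda$ is Lebesgue measure in the appropriate dimension. A \emph{box} is a product of nondegenerate compact intervals. A \emph{grid} is a subdivision of $\I^n$ into boxes, its \emph{cells}, by finitely many hyperplanes of the form $u_j=c$. For a function $F$ and a box $B=\prod_j[a_j,b_j]$, the \emph{volume} $V_F(B)$ is the sum of the values of $F$ at the vertices of $B$, taken with sign $(-1)^p$ when $p$ coordinates of the vertex are lower endpoints. It is additive under subdivision of $B$.

An ($n$-)\emph{quasi-copula} is a function $Q\colon\I^n\to\I$ such that
\begin{itemize}
\item[(Q1)] $Q(\bu)=0$ if some coordinate of $\bu$ is $0$, and $Q(\bu)=u_j$ if all the coordinates other than $u_j$ are $1$;
\item[(Q2)] $0\le Q(\bu')-Q(\bu)\le h$ if $\bu'$ arises from $\bu$ by adding $h\ge0$ to one coordinate.
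\end{itemize}
It is a \emph{copula} if $V_Q(B)\ge0$ for all boxes $B\subseteq\I^n$. We write $\Pi(\bu)=u_1\cdots u_n$. The quasi-copulas form a convex set $\QQ$, which we endow with the uniform distance. As in \cite{Source}, $\QQ_S$ consists of those $Q$ which are the distribution function of a signed Borel measure $\mu_Q$, and $\QQ_N=\QQ\setminus\QQ_S$.

The \emph{total variation} $\Var(F)$ is the supremum of $\sum_B|V_F(B)|$ over the finite families of boxes in $\I^n$ with disjoint interiors or, equivalently, over grids. It is a seminorm, possibly infinite. For $Q\in\QQ$ we have $\Var(Q)\ge1$, with equality exactly for copulas. By the correspondence between signed measures and functions of bounded variation \cite[Theorem 3]{Aistleitner2015}, $Q\in\QQ_S$ if, and only if, $\Var(Q)<\infty$.

Following \cite{Source}, a point of $\I^n$ lies outside the \emph{support} $\supp(Q)$ if it has a neighbourhood in $\I^n$ in which every box has $Q$-volume zero. The support is compact, and for a copula it is the support of its measure. For any box $B\subseteq\I^n$,
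\begin{equation}\label{null}
\inte(B)\cap\supp(Q)=\emptyset\quad\Longrightarrow\quad V_Q(B)=0.
\end{equation}
Indeed, by compactness a box contained in $\inte(B)$ can be subdivided into boxes of volume zero, and $Q$ is continuous.

For $J\subseteq\{1,\dots,n\}$, let $\pi_J$ be the projection onto the coordinates in $J$, and let $Q_J$ be obtained from $Q$ by setting the other variables equal to $1$. The \emph{$k$-margins} of $Q$ are the functions $Q_J$ with $|J|=k$. Those of a finite signed measure $\sigma$ are the image measures $(\pi_J)_*\sigma$ with $|J|=k$, and we write $\sigma\sim\sigma'$ when $\sigma$ and $\sigma'$ have the same $k$-margins. For a copula $C$ we put
\[
\QQ(C,k)=\{Q\in\QQ: Q_J=C_J\ \text{whenever}\ |J|=k\};
\]
thus $\QQ(C,1)=\QQ$. We call $C$ \emph{regular} if it has a density which is strictly positive and infinitely differentiable on the closed cube $\I^n$.

Given finitely many contracting similarities $S_i$ of $\R^n$, there is exactly one nonempty compact set $K$ with $K=\bigcup_iS_i(K)$, the \emph{self-similar set} that they generate. For a word $w=i_1\dots i_l$ of length $|w|=l$ we write $S_w=S_{i_1}\circ\dots\circ S_{i_l}$. Every nonempty relatively open subset of $K$ contains some $S_w(K)$. A similarity is \emph{axis-preserving} if its linear part is a multiple of a signed permutation matrix; the \emph{homotheties} $\bu\mapsto r\bu+\mathbf{b}$, $r>0$, are examples. The \emph{open set condition} requires a nonempty open set $O$ such that the sets $S_i(O)$ are disjoint subsets of $O$. We denote by $\mathcal{H}^t$, $\dimH$ and $\dimB$ the Hausdorff measure, the Hausdorff dimension and the box-counting dimension \cite{Falconer2014}. Two known results will be needed.

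\begin{theorem}[{\cite{Hutchinson1981}, \cite[Theorem 9.3]{Falconer2014}}]\label{moran}
If $K$ is generated by similarities of ratios $r_i$ which satisfy the open set condition, then $\dimH(K)=\dimB(K)=s$, where $\sum_ir_i^s=1$.
\end{theorem}

The second one, due to Farkas, assumes no separation condition.

\begin{theorem}[{\cite[Corollary 1.4]{Farkas2016}}]\label{farkas}
Let $K\subset\R^n$ be self-similar, $t=\dimH(K)$, and let $\pi$ be a linear map from $\R^n$ to a Euclidean space. If $K_1,K_2$ are disjoint compact subsets of $K$, then $\mathcal{H}^t(\pi(K_1)\cap\pi(K_2))=0$.
\end{theorem}

\section{Patchworks and correcting measures}\label{tools}

Our first tool is a form of the matrix transformations and checkerboard approximations of \cite{Durante2016,Source,FerRodUb2011}. For an integer $m\ge2$ and $\bi\in\{0,\dots,m-1\}^n$, let $G_\bi(\bu)=(\bu+\bi)/m$. Given $Q\in\QQ$ and a probability measure $\rho$ on $\I^n$ with uniform one-dimensional margins, let $Q^\rho$ be the distribution function of the signed measure
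\[
\sum_\bi V_Q\big(G_\bi(\I^n)\big)\,(G_\bi)_*\rho .
\]
If $\mathbf{Z}$ is a random vector with law $\rho$ and $\psi(x,z)=\frac1m\#\{0\le i<m: i+z\le mx\}$, then adding the volumes of the cells with $\bi+\mathbf{Z}\le m\bu$ gives
\begin{equation}\label{patch}
Q^\rho(\bu)=\mathbb{E}\,Q\big(\psi(u_1,Z_1),\dots,\psi(u_n,Z_n)\big).
\end{equation}

\begin{lemma}\label{lpatch}
We have $Q^\rho\in\QQ_S$, $\|Q^\rho-Q\|_\infty\le n/m$ and $\Var(Q^\rho)\le\Var(Q)$. If $Q\in\QQ(C,k)$, then $Q^\rho$ and $C^\rho$ have the same $k$-margins.
\end{lemma}

\begin{proof}
The variable $\psi(x,Z_j)$ is non-decreasing in $x$, has mean $x$, and differs from $x$ by at most $1/m$. It equals $x$ almost surely when $mx$ is an integer. Hence \eqref{patch} yields (Q1), (Q2), the bound on the distance and the statement on margins. Finally, $\Var(Q^\rho)\le\sum_\bi|V_Q(G_\bi(\I^n))|\le\Var(Q)$.
\end{proof}

Next we need a way to measure the size of the $k$-margins. Let $\Lambda$ be the set of vectors in $\Z^n$ with at most $k$ nonzero entries. For a finite signed (or complex) measure $\sigma$ on $\I^n$ put
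\[
c_\sigma(\xi)=\int\prod_{j=1}^n\cos(\pi\xi_ju_j)\,\mathrm{d}\sigma(\bu),\qquad
\|\sigma\|_\Lambda=\sum_{\xi\in\Lambda}|c_\sigma(\xi)|.
\]
By the Stone--Weierstrass theorem, $\sigma\sim\sigma'$ if, and only if, $c_\sigma=c_{\sigma'}$ on $\Lambda$. Let $\|f\|_{(2k)}$ denote the largest of the sup norms of the partial derivatives of $f$ of orders $0,\dots,2k$.

\begin{lemma}\label{lnorm}
If each $k$-margin of $\sigma$ has an infinitely differentiable density $f_J$ on $\I^k$, then $\|\sigma\|_\Lambda\le2^k\binom nk\max_J\|f_J\|_{(2k)}$.
\end{lemma}

\begin{proof}
For an integer $h\ne0$ and a smooth function $f$, two integrations by parts give
\[
(\pi h)^2\int_0^1f(u)\cos(\pi hu)\,\mathrm{d}u=(-1)^hf'(1)-f'(0)-\int_0^1f''(u)\cos(\pi hu)\,\mathrm{d}u.
\]
If $\xi$ vanishes outside $J$, we apply this in each variable with $\xi_j\ne0$ and obtain $|c_\sigma(\xi)|\le\|f_J\|_{(2k)}\prod_{\xi_j\ne0}3(\pi\xi_j)^{-2}$. Since $\sum_{h\ne0}3(\pi h)^{-2}=1$, the result follows by summing over $\xi$ and $J$.
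\end{proof}

Let $A$ be the $n\times k$ Vandermonde matrix with entries $A_{ij}=i^{j-1}$, and let $H=A\R^k$. Any $k$ rows of $A$ are linearly independent, so $\pi_J$ is an isomorphism from $H$ onto $\R^k$ whenever $|J|=k$. Note also that $(1,\dots,1)\in H$.

The following lemma is the core of the construction. It combines two classical ideas: the use of Vandermonde matrices to produce $k$-wise independent variables \cite{Joffe1974}, and the fact that logarithmically many random elements of a finite abelian group have small character sums (see \cite{Alon1994}). It is important that the constant in (d) does not depend on $N$.

\begin{lemma}\label{absorb}
For every integer $N\ge2$ there are a closed set $Y\subseteq\R^n$ and a probability measure $\rho$ concentrated on $Y\cap\I^n$ such that:
\begin{itemize}
\item[(a)] $Y+\Z^n=Y$, $NY\subseteq Y$, and $Y$ contains a translate of $H$;
\item[(b)] $Y\cap\I^n$ is covered by at most $cN^k(\ln N)^n$ sets of diameter at most $1/N$, where $c$ depends only on $n$;
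\item[(c)] $\rho\sim\lambda$;
\item[(d)] for every finite signed measure $\sigma$ on $\I^n$ with $\|\sigma\|_\Lambda<\infty$ there is a signed measure $\sigma^\sharp$ with $\sigma^\sharp\sim\sigma$ and $|\sigma^\sharp|\le2\|\sigma\|_\Lambda\,\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\T=\R/\Z$, $e(x)=e^{2\pi\mathrm{i}x}$ and $\widehat\mu(\xi)=\int e(-\xi\cdot x)\,\mathrm{d}\mu(x)$. Put $\theta=\frac12\binom nk^{-1}$ and $L=\lceil4\theta^{-2}\ln(4N)\rceil$. There are $b_1,\dots,b_L\in\{0,\dots,N-1\}$, not necessarily distinct, with
\begin{equation}\label{bias}
\Big|\frac1L\sum_{l=1}^Le(hb_l/N)\Big|\le\theta\qquad\text{for all } h\in\Z\setminus N\Z .
\end{equation}
To see this, choose them independently and uniformly. Hoeffding's inequality, applied to the real and imaginary parts, shows that \eqref{bias} fails for a given $h$ with probability at most $4e^{-L\theta^2/4}\le1/N$, and there are only $N-1$ residues to consider.

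Let $\Gamma\subseteq\I$ be the compact set of the sums $\sum_{j\ge1}b_{l_j}N^{-j}$, and let $\nu$ be the law on $\T$ of this sum when the $l_j$ are independent and uniform on $\{1,\dots,L\}$. Then
\[
\widehat\nu(h)=\prod_{j\ge1}\frac1L\sum_{l=1}^Le(-hb_lN^{-j}).
\]
If $h=N^ph'$ with $N\nmid h'$, then \eqref{bias} applies to the factor with $j=p+1$. Thus $|\widehat\nu(h)|\le\theta$ for all $h\ne0$.

Let $\eta$ be the law on $\T^n$ of $A\mathbf{t}$, with $\mathbf{t}$ uniform on $\I^k$, and let $\omega=\eta*\nu^{\otimes n}$. Since $\widehat\eta(\xi)$ is $1$ if $A^{\top}\xi=0$ and is $0$ otherwise, we have
\begin{equation}\label{omega}
\widehat\omega(0)=1,\qquad|\widehat\omega(\xi)|\le\theta\ \text{ if }\xi\ne0,\qquad\widehat\omega(\xi)=0\ \text{ if }A^{\top}\xi\ne0 .
\end{equation}
Let $\Phi\colon\T^n\to\I^n$ act on each coordinate by $x\mapsto2\,\mathrm{dist}(x,\Z)$. We define $\rho=\Phi_*\omega$ and $Y=Y_0+\Z^n$, where
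\[
Y_0=\{(\pm2y_1,\dots,\pm2y_n):\mathbf{y}\in A\I^k+\Gamma^n\},
\]
all choices of signs being allowed. Then $Y$ is closed and $\rho$ is concentrated on $Y\cap\I^n$.

As $A$ has integer entries, $Y$ does not change if $A\I^k$ is replaced by $H$. Together with $N\Gamma\subseteq\Gamma+\Z$, this proves (a). The set $\I^k\times\Gamma^n$ is covered by $N^kL^n$ cubes of side $1/N$, and $Y_0$ is the union of $2^n$ images of it under linear maps whose norms are bounded in terms of $n$. The number of integer translates of $Y_0$ that meet $\I^n$ is also bounded in terms of $n$. This proves (b).

For any complex measure $\mu$ on $\T^n$ we have
\begin{equation}\label{fold}
c_{\Phi_*\mu}(\xi)=\int\prod_j\cos(2\pi\xi_jx_j)\,\mathrm{d}\mu(x)=2^{-n}\sum_{\pm}\widehat\mu(\pm\xi_1,\dots,\pm\xi_n).
\end{equation}
For $|J|=k$, the map $A^{\top}$ is injective on the vectors that vanish outside $J$. Hence $\widehat\omega=0$ on $\Lambda\setminus\{0\}$, and \eqref{fold} gives $c_\rho=c_\lambda$ on $\Lambda$, which is (c).

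By the same injectivity, for each $\zeta\in\Lambda$ at most $\binom nk$ vectors $\xi\in\Lambda$ satisfy $A^{\top}\xi=A^{\top}\zeta$. So \eqref{omega} gives $\sum_{\xi\in\Lambda\setminus\{\zeta\}}|\widehat\omega(\xi-\zeta)|\le1/2$. Therefore the operator
\[
(\mathcal{L}z)(\xi)=\sum_{\zeta\in\Lambda}\widehat\omega(\xi-\zeta)\,z(\zeta)
\]
on $\ell^1(\Lambda)$ is within distance $1/2$ of the identity, and it has an inverse of norm at most $2$. Given $\sigma$ as in (d), let $z=\mathcal{L}^{-1}(c_\sigma|_\Lambda)$ and $g(x)=\sum_{\zeta\in\Lambda}z(\zeta)e(\zeta\cdot x)$. Then $|g|\le2\|\sigma\|_\Lambda$, and $\widehat{g\omega}=\mathcal{L}z=c_\sigma$ on $\Lambda$. As $c_\sigma$ is even in each variable, \eqref{fold} shows that $c_{\Phi_*(g\omega)}=c_\sigma$ on $\Lambda$. Taking real parts, we see that $\sigma^\sharp=\Phi_*((\mathrm{Re}\,g)\,\omega)$ has the required properties.
\end{proof}

\section{Quasi-copulas on self-similar sets}\label{exist}

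We can now state the main result.

\begin{theorem}\label{main}
Let $1\le k<n$, let $C$ be a regular $n$-copula, and let $s\in\,]k,n]$ and $\varepsilon>0$. There is a self-similar set $K\subseteq\I^n$, generated by homotheties that satisfy the open set condition, with $\dimH(K)=\dimB(K)=s$ and with the following property. For every $Q\in\QQ(C,k)$ there is a finite number $v_0\le\Var(Q)$ such that, for each $v\in[v_0,\infty]$, some $Q'\in\QQ(C,k)$ satisfies
\[
\supp(Q')=K,\qquad\Var(Q')=v,\qquad\|Q'-Q\|_\infty<\varepsilon .
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/4$, let $f$ be the density of $C$, and let $a=\min f\in\,]0,1]$. By a \emph{disc} we mean a relatively open ball in a translate of $H$. A disc contains a segment in the direction $(1,\dots,1)$, so it is not covered by countably many hyperplanes $u_j=c$.

\medskip\noindent\emph{Step 1. The grid.}
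For $m\ge3$ put
\[
f_\bi=\int_{\I^n}f\circ G_\bi\,\mathrm{d}\lambda\ge a,\qquad\sigma_\bi=(f\circ G_\bi-f_\bi)\,\lambda .
\]
We have $\|f\circ G_\bi-f_\bi\|_{(2k)}=O(1/m)$ uniformly in $\bi$, and the same bound holds for the densities of the $k$-margins of $\sigma_\bi$. By Lemma~\ref{lnorm}, we can fix $m\ge3$ such that
\begin{equation}\label{choosem}
n/m\le\delta\qquad\text{and}\qquad2\|\sigma_\bi\|_\Lambda\le\delta a/2\quad\text{for all }\bi .
\end{equation}

\medskip\noindent\emph{Step 2. The set $K$.}
For $N\ge2$, take $Y$ and $\rho$ from Lemma~\ref{absorb} and put
\[
X=\bigcup_\bi G_\bi(Y\cap\I^n)=\I^n\cap m^{-1}Y .
\]
By Lemma~\ref{absorb}(a), $Y\cap\,]0,1[^n$ contains a disc, so $X$ contains a disc in the interior of each cell $G_\bi(\I^n)$. For $d\in\{0,\dots,N-1\}^n$ let $S_d(\bu)=(\bu+d)/N$. By Lemma~\ref{absorb}(b), $X$ meets at most $(3m)^ncN^k(\ln N)^n$ of the cubes $S_d(\I^n)$. Since $s>k\ge1$, we can fix $N$ so large that this number and $N+1$ are both less than $N^s$. We then choose a set $\DD\subseteq\{0,\dots,N-1\}^n$ which contains every $d$ such that $S_d(\I^n)$ meets $X$, and which satisfies
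\[
N+1\le|\DD|<N^s .
\]
Let $E$ be the self-similar set generated by the maps $S_d$, $d\in\DD$. If $\bu\in X\cap S_d(\I^n)$, then $N\bu-d\in X$ by Lemma~\ref{absorb}(a). Hence $X\subseteq\bigcup_{d\in\DD}S_d(X)$, and iterating we get $X\subseteq E$.

Enlarge $\DD$ to a set $\DD'\subseteq\{0,\dots,N-1\}^n$ with $q=\lceil N^s\rceil-1<N^n$ elements, and pick a digit $d_*\notin\DD'$. Define $r>0$ by $r^s=1-qN^{-s}$, so that $r\le1/N$. Let $K$ be generated by the maps $S_d$, $d\in\DD'$, together with $\bu\mapsto r\bu+d_*/N$. The open set condition holds with $]0,1[^n$, and Theorem~\ref{moran} gives $\dimH(K)=\dimB(K)=s$ and $\dimH(E)<s$. We have $X\subseteq E\subseteq K$, and every nonempty relatively open subset of $K$ contains a homothetic copy of $K$. Therefore every such subset contains a disc, and
\begin{equation}\label{dense}
K\setminus E\ \text{ is dense in }K .
\end{equation}

\medskip\noindent\emph{Step 3. The margins.}
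Put $P=\Pi^\rho$, so that $\mu_P=m^{-n}\sum_\bi(G_\bi)_*\rho$, and let
\[
\kappa_0=m^{-n}\sum_\bi(G_\bi)_*\big(f_\bi\rho+\delta^{-1}\sigma_\bi^\sharp\big).
\]
This measure is concentrated on $X$, and $\kappa_0\ge\frac a2\mu_P$ by \eqref{choosem} and Lemma~\ref{absorb}(d). The maps $(G_\bi)_*$ preserve the relation $\sim$, and $V_C(G_\bi(\I^n))=m^{-n}f_\bi$. Hence
\begin{equation}\label{margins}
\begin{split}
(1-\delta)\mu_{C^\rho}+\delta\kappa_0&=m^{-n}\sum_\bi(G_\bi)_*(f_\bi\rho+\sigma_\bi^\sharp)\\
&\sim m^{-n}\sum_\bi(G_\bi)_*(f_\bi\lambda+\sigma_\bi)=\mu_C .
\end{split}
\end{equation}
In particular, $\kappa_0$ has uniform one-dimensional margins.

\medskip\noindent\emph{Step 4. A copula with support $K$.}
Let $(O_j)_{j\ge1}$ be a base of nonempty relatively open subsets of $K$. Each $O_j$ contains a disc, and after shrinking it we may write this disc as $G_{\bi_j}(\Delta_j)$ for a disc $\Delta_j\subset\,]0,1[^n$. Let $\beta_j$ be a probability measure on $\Delta_j$ whose density with respect to $k$-dimensional volume is smooth and compactly supported in $\Delta_j$. Since each $\pi_J$ with $|J|=k$ is an isomorphism on $H$, the $k$-margins of $\beta_j$ have smooth densities. Thus $1\le\|\beta_j\|_\Lambda<\infty$. Choose $\varepsilon_j>0$ with $\sum_j2\varepsilon_j\|\beta_j\|_\Lambda\le am^{-n}/4$, and put
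\[
\kappa=\kappa_0+\sum_j\varepsilon_j\,(G_{\bi_j})_*(\beta_j-\beta_j^\sharp).
\]
The series converges in the total variation norm, so $\kappa\sim\kappa_0$ and $\kappa$ is concentrated on $K$. From Lemma~\ref{absorb}(d) and $(G_\bi)_*\rho\le m^n\mu_P$ we get
\[
\kappa\ge\frac a4\,\mu_P+\sum_j\varepsilon_j\,(G_{\bi_j})_*\beta_j .
\]
Hence $\kappa$ is the measure of a copula $C_1$ with $\supp(C_1)=K$, and $C_1=\frac a4P+(1-\frac a4)C_2$ for some copula $C_2$.

Nothing so far depends on $Q$. Given $Q\in\QQ(C,k)$, we set
\[
Q_0=(1-\delta)Q^\rho+\delta C_1,\qquad v_0=\Var(Q_0).
\]
By Lemma~\ref{lpatch} and \eqref{margins}, $Q_0\in\QQ(C,k)$ and $\|Q_0-Q\|_\infty\le2\delta$. Moreover, $v_0$ is finite and $v_0\le(1-\delta)\Var(Q)+\delta\le\Var(Q)$.

\medskip\noindent\emph{Step 5. Room for a perturbation.}
Let $U=[1/m,1-1/m]^n$, and suppose that $\bu'\in U$ arises from $\bu\in U$ by adding $h\ge0$ to the $j$-th coordinate. By \eqref{patch},
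\[
P(\bu')-P(\bu)=\mathbb{E}\Big[\big(\psi(u_j+h,Z_j)-\psi(u_j,Z_j)\big)\prod_{l\ne j}\psi(u_l,Z_l)\Big].
\]
The first factor is nonnegative with mean $h$, and each of the others lies in $[1/m,1-1/m]$ almost surely. So this increment is between $m^{1-n}h$ and $(1-m^{1-n})h$. Now $Q_0$ is a convex combination of quasi-copulas in which $P$ has weight $\delta a/4$. With $\gamma=\delta am^{1-n}/4$ we conclude that, for such $\bu,\bu'\in U$,
\begin{equation}\label{room}
\gamma h\le Q_0(\bu')-Q_0(\bu)\le(1-\gamma)h .
\end{equation}

\medskip\noindent\emph{Step 6. The perturbation.}
The signed measure
\[
\tau=\sum_{\bi\in\{0,1\}^n}(-1)^{i_1+\dots+i_n}(G_\bi)_*\rho
\]
is concentrated on $X$. Its distribution function on $\R^n$ is
\[
\begin{split}
D(\bu)&=\mathbb{E}\prod_{j=1}^n\big(\mathbf{1}_{\{Z_j\le mu_j\}}-\mathbf{1}_{\{Z_j+1\le mu_j\}}\big)\\
&=\mathbb{P}\big(mu_j-1<Z_j\le mu_j\ \text{for all } j\big).
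\end{split}
\]
Thus $0\le D\le1$, $D$ vanishes outside $]0,1[^n$, $D$ is $m$-Lipschitz in each variable, and $V_D([0,1/m]^n)=1$. For a word $w$ over $\DD$ put
\[
D_w=\gamma m^{-1}N^{-|w|}\,D\circ S_w^{-1}.
\]
Then $0\le D_w\le\gamma$, $D_w$ is $\gamma$-Lipschitz in each variable, and $D_w$ vanishes outside the interior of $S_w(\I^n)$. It is the distribution function of a finite signed measure concentrated on $S_w(X)\subseteq E$.

Since $E$ meets the interior of $U$, there is a word $w_0$ over $\DD$ with $S_{w_0}(\I^n)\subseteq U$. Fix $d_0\in\DD$, and let $w_1,w_2,\dots$ be an enumeration of the words $w_0wd_0$, where $w$ is any word over $\DD\setminus\{d_0\}$. None of them is a prefix of another, so the cubes $S_{w_j}(\I^n)$, $j\ge1$, have disjoint interiors; and they lie in $U$. Since $|\DD|\ge N+1$,
\begin{equation}\label{diverge}
\sum_{j\ge1}N^{-|w_j|}=N^{-|w_0|-1}\sum_{l\ge0}\Big(\frac{|\DD|-1}{N}\Big)^l=\infty .
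\end{equation}
For $t\in[0,\infty]$ define
\[
Q_t=Q_0+\sum_{j\ge1}\min\{1,(t-j+1)^+\}\,D_{w_j}.
\]
The terms of the sum are nonnegative, and at each point at most one of them is nonzero. So the sum is their supremum. It is therefore bounded by $\gamma$ and $\gamma$-Lipschitz in each variable, and it vanishes outside the interior of $U$. By \eqref{room}, $Q_t$ satisfies (Q2) on the axis-parallel segments contained in $U$, and it coincides with $Q_0$ outside the interior of $U$. Splitting a segment at the boundary of $U$, we obtain (Q2) everywhere. As $Q_t=Q_0$ on the boundary of $\I^n$ and $k<n$, it follows that $Q_t\in\QQ(C,k)$. Also $\|Q_t-Q\|_\infty\le2\delta+\gamma<\varepsilon$.

\medskip\noindent\emph{Step 7. Support and variation.}
If a box $B$ is disjoint from $E$, then $V_{Q^\rho}(B)=0$ and $V_{D_{w_j}}(B)=0$ for all $j$, whence $V_{Q_t}(B)=\delta V_{C_1}(B)$. As $E$ is closed, $\supp(Q_t)\setminus E=K\setminus E$. Thus $K\setminus E\subseteq\supp(Q_t)\subseteq K$, and \eqref{dense} gives $\supp(Q_t)=K$ for every $t\in[0,\infty]$.

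Each $D_{w_j}$ has finite variation, so $t\mapsto\Var(Q_t)$ is finite and continuous on $[0,\infty[$. On the box $B_j=S_{w_j}([0,1/m]^n)$ all the functions $D_{w_l}$ with $l\ge1$, $l\ne j$, vanish, while $V_{D_{w_j}}(B_j)=\gamma m^{-1}N^{-|w_j|}$. Using the boxes $B_j$ in the definition of $\Var(Q_t-Q_0)$, we find
\[
\Var(Q_t)\ge\gamma m^{-1}\sum_{1\le j\le t}N^{-|w_j|}-v_0 .
\]
By \eqref{diverge}, $\Var(Q_t)\to\infty$ as $t\to\infty$, and $\Var(Q_\infty)=\infty$. Hence $\Var(Q_t)$ takes every value in $[v_0,\infty]$, and the theorem is proved.
\end{proof}

When $Q$ is a copula, $v_0=1$. Letting $v$ be equal to $1$, finite and greater than $1$, or infinite, we obtain the following.

\begin{corollary}\label{three}
Let $1\le k<n$, let $C$ be a regular $n$-copula and let $s\in\,]k,n]$.
\begin{itemize}
\item[(a)] There is a self-similar set of dimension $s$ which is at once the support of a copula, of a proper quasi-copula in $\QQ_S$ and of a quasi-copula in $\QQ_N$, all three in $\QQ(C,k)$.
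\item[(b)] Consider the members of $\QQ(C,k)$ with a self-similar support of dimension $s$. The proper ones in $\QQ_S$ are dense in $\QQ(C,k)$, and so are the ones in $\QQ_N$. Those which are copulas are dense in the set of copulas of $\QQ(C,k)$.
\end{itemize}
\end{corollary}

\begin{remark}
For $n=2$, mere existence in $\QQ_S$ has a shorter proof. In the matrix $T_r$ of \cite{Source}, replace the nine entries of the $3\times3$ block by $r/9$, and let $C$ be the invariant copula of the resulting nonnegative matrix. The two matrices have the same zero entries and the same row and column sums. So $T_r(C)$ is a proper quasi-copula in $\QQ_S$ with the same self-similar support as $C$.
\end{remark}

\begin{remark}
For $k\ge2$, invariant copulas of transformation matrices whose maps are similarities cannot give all the dimensions in Corollary~\ref{three}. Suppose that the bivariate margins of such a copula have full support. Then any two subdivision intervals on different axes are edges of a common cell of positive mass, and this cell is a cube. Hence all the intervals have the same length $1/N$, and the dimension has the form $\ln q/\ln N$ with $q$ an integer. Only countably many values arise.
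\end{remark}

\section{The smallest dimension}\label{critical}

\subsection{Supports of dimension 1}

We begin with a bound for the variation in terms of the size of the support. For a compact set $K\subseteq\I^n$ let $K_x=\{\mathbf{y}\in\I^{n-1}:(x,\mathbf{y})\in K\}$. The number of points $\#K_x$ is a measurable function of $x$, and
\[
\ell(K):=\int_0^1\#K_x\,\mathrm{d}x\le\mathcal{H}^1(K);
\]
see \cite[2.10.10--2.10.11]{Federer1969}.

\begin{theorem}\label{length}
If $Q\in\QQ$ and $K=\supp(Q)$, then
\[
\Var(Q)\le1+2^{n-1}(\ell(K)-1).
\]
In particular, $Q\in\QQ_S$ whenever $\mathcal{H}^1(K)<\infty$.
\end{theorem}

\begin{proof}
Assume $\ell(K)<\infty$. For $2\le j\le n$ and $c\in\I$, let $T_{j,c}$ be the compact set of the first coordinates of the points $\bu\in K$ with $u_j=c$. For distinct $c_1,\dots,c_p$ we have $\sum_i\lambda(T_{j,c_i})\le\ell(K)$, so $\lambda(T_{j,c})=0$ except for countably many $c$. By continuity of $Q$, it suffices to bound the sum of the absolute volumes over a grid whose interior cuts in the variables $u_2,\dots,u_n$ avoid these exceptional values. Write its cells as $[x_{i-1},x_i]\times B$, where $B$ runs over the cells of a grid of $\I^{n-1}$.

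Put $F_B(x)=V_Q([0,x]\times B)$, with $F_B(0)=0$. This is a sum of $2^{n-2}$ non-decreasing $1$-Lipschitz functions minus another such sum. Hence $F_B$ is Lipschitz and $|F_B'|\le2^{n-2}$ almost everywhere. Also $\sum_BF_B(x)=x$. If $K_x\cap B=\emptyset$, then by compactness and \eqref{null} the function $F_B$ is constant near $x$.

For almost every $x$, each point of $K_x$ lies in just one cell $B$, so at most $\#K_x$ of the numbers $F_B'(x)$ are nonzero. Their sum is $1$, so at most $\#K_x-1$ of them are negative. Therefore
\[
\sum_B|F_B'(x)|=1+2\sum_B\max\{0,-F_B'(x)\}\le1+2^{n-1}(\#K_x-1).
\]
Since $\sum_i|V_Q([x_{i-1},x_i]\times B)|\le\int_0^1|F_B'|$, integration gives the result.
\end{proof}

\begin{theorem}\label{dimone}
If the support of $Q\in\QQ$ is a self-similar set of Hausdorff dimension $1$, then $Q$ is a copula.
\end{theorem}

\begin{proof}
Let $K=\supp(Q)$. If $\#K_x\ge2$, then $x\in\pi_{\{1\}}(K\cap B)\cap\pi_{\{1\}}(K\cap B')$ for two disjoint boxes $B,B'$ with rational vertices. There are countably many such pairs, and by Theorem~\ref{farkas} each of these intersections is a null set. Thus $\ell(K)\le1$, and Theorem~\ref{length} gives $\Var(Q)\le1$.
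\end{proof}

\begin{remark}
Self-similarity cannot be dropped in Theorem~\ref{dimone}. The matrix $T_0$ of \cite{Source}, applied to the copula $\min(u,v)$, gives a proper quasi-copula supported on five segments.
\end{remark}

\subsection{Supports of dimension $k$}

For margins of higher order we need a different argument, and a restriction on the similarities. Overlaps are still allowed.

\begin{theorem}\label{dimk}
Let $C$ be a regular copula, $Q\in\QQ(C,k)$ and $K=\supp(Q)$. Then $\dimH(K)\ge k$. If $\dimH(K)=k$ and $K$ is a self-similar set generated by axis-preserving similarities, then $Q$ is a copula.
\end{theorem}

\begin{proof}
Let $|J|=k$. Every box in $\I^k$ has positive $Q_J$-volume, so by \eqref{null} it meets $\pi_J(K)$. Hence $\pi_J(K)=\I^k$ and $\dimH(K)\ge k$ (for $n=2$ this is the argument of \cite{Source}).

Now let $K$ be as in the second statement, and call the cubes $R=S_w(\I^n)$ \emph{cylinders} of level $|w|$. As $S_w$ is axis-preserving, $R$ is the smallest box containing $S_w(K)$, so $R\subseteq\I^n$. For the same reason $\pi_J(K\cap R)=\pi_J(R)$ whenever $|J|=k$. We claim that, for every cylinder $R$ and every $J$ with $|J|=k$,
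\begin{equation}\label{saturated}
\bu\in K\ \text{ and }\ \pi_J(\bu)\in\inte(\pi_J(R))\quad\Longrightarrow\quad\bu\in R .
\end{equation}
Otherwise, a small cylinder $R'$ containing $\bu$ would be disjoint from $R$ and satisfy $\pi_J(R')\subseteq\pi_J(R)$. The projections of $K\cap R$ and $K\cap R'$ would then have the cube $\pi_J(R')$ in common, contrary to Theorem~\ref{farkas}.

The projection of $K$ onto any $k+1$ coordinates is a null set. So almost every point of $\I^n$ shares at most $k$ coordinates with each point of $K$. By continuity, it is enough to prove $V_Q(B)\ge0$ for the boxes $B=\prod_i[a_i,b_i]$ all of whose vertices have this property. Fix such a box. If $l$ is large, then for each cylinder $R$ of level $l$ there are at most $k$ indices $i$ such that the $i$-th edge of $R$ contains $a_i$ or $b_i$. Indeed, cylinders meet $K$ and their diameters tend to zero, so otherwise compactness would give a point of $K$ sharing $k+1$ coordinates with a vertex of $B$.

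Let $R_1,\dots,R_p$ be the cylinders of such a level; they cover $K$. For each $j$ choose $J_j$ with $|J_j|=k$ so that, for $i\notin J_j$, the $i$-th edge of $R_j$ is either contained in $[a_i,b_i]$ or disjoint from it. Consider the grid determined by the faces of $B,R_1,\dots,R_p$, and call a cell \emph{active} if its interior meets $K$. The other cells have volume zero, by \eqref{null}. An active cell $W$ lies in some $R_j$; call the least such $j$ its \emph{label}. The \emph{column} of $W$ is the set of active cells $W'$ with $\pi_{J_j}(W')=\pi_{J_j}(W)$, where $j$ is the label of $W$.

If $W'$ is in the column of $W$, then \eqref{saturated}, applied to points of $K$ interior to $W'$ and to $W$, shows that these two cells lie in exactly the same cylinders among $R_1,\dots,R_p$. So they have the same label $j$, and the columns form a partition of the set of active cells. If $W\subseteq B$, then $R_j$ meets $B$, so the $i$-th edge of $R_j$ lies in $[a_i,b_i]$ for all $i\notin J_j$, and therefore $W'\subseteq B$. Consequently $V_Q(B)$ is a sum of total volumes of columns. The total volume of the column of $W$ is
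\[
V_Q\big(\I^n\cap\pi_{J_j}^{-1}(\pi_{J_j}(W))\big)=V_{C_{J_j}}(\pi_{J_j}(W))\ge0,
\]
and hence $V_Q(B)\ge0$.
\end{proof}

\begin{problem}
For $2\le k<n$, does Theorem~\ref{dimk} hold for arbitrary similarities?
\end{problem}

\subsection{The exact ranges}

\begin{theorem}\label{range}
Let $1\le k<n$.
\begin{itemize}
\item[(a)] As $Q$ runs over the $n$-quasi-copulas with self-similar support, the pairs $(\dimH(\supp(Q)),\Var(Q))$ form exactly the set
\[
\{(1,1)\}\cup\big(\,]1,n]\times[1,\infty]\big).
\]
\item[(b)] As $Q$ runs over the members of $\QQ(\Pi,k)$ whose support is generated by axis-preserving similarities, these pairs form exactly the set
\[
\{(k,1)\}\cup\big(\,]k,n]\times[1,\infty]\big).
\]
\item[(c)] The Hausdorff dimensions of the supports of the $n$-copulas with uniform $k$-margins form exactly the interval $[k,n]$, and each value is attained by a self-similar support.
\end{itemize}
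\end{theorem}

\begin{proof}
Theorem~\ref{main}, with $Q=C=\Pi$, provides all the pairs in $]k,n]\times[1,\infty]$. The pair $(k,1)$ comes from the variables of \cite{Joffe1974}; see \cite{Dietrich2026} for $k=n-1$. Take a prime $p>n$, and let $\DD\subseteq\{0,\dots,p-1\}^n$ consist of the residues modulo $p$ of the vectors $A\mathbf{t}$, $\mathbf{t}\in\Z^k$. Any $k$ rows of $A$ are independent modulo $p$, so $\pi_J$ maps $\DD$ bijectively onto $\{0,\dots,p-1\}^k$ whenever $|J|=k$. If $d_1,d_2,\dots$ are independent and uniform on $\DD$, the law of $\sum_jd_jp^{-j}$ therefore has uniform $k$-margins. Its support is generated by the $p^k$ homotheties $\bu\mapsto(\bu+d)/p$, $d\in\DD$, and has dimension $k$ by Theorem~\ref{moran}.

All other pairs in (b), and all other dimensions in (c), are excluded by Theorem~\ref{dimk}. For (a) we take $k=1$ and use Theorem~\ref{dimone} in place of the second statement of Theorem~\ref{dimk}.
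\end{proof}

\section{Conclusions}\label{conclus}

A proper $n$-quasi-copula can have a self-similar support of dimension $s$ if, and only if, $1<s\le n$, and this range is the same in $\QQ_S$ as in $\QQ_N$. This answers the question raised in \cite{Source}. For each such $s$, both kinds of examples are dense in $\QQ$, and they can share their support with a copula. For $s>k$, existence and density persist when the $k$-margins are prescribed to be those of a copula with a smooth positive density. With such margins and $k\ge2$, we have excluded proper quasi-copulas with a self-similar support of dimension $k$ only for axis-preserving similarities; the case of arbitrary similarities is left open.

\end{document}
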